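# The Memory Cost of MinHash Signatures for Streaming Weighted Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** MinHash signatures are compared by counting the registers in which they differ, which makes them suitable for indexing and learning. For streaming sets, MaxLogHash and HyperMinHash need only a few bits per register. The authors of MaxLogHash left open the extension to weights that accumulate in a stream and to deletions. We determine, up to logarithmic factors, the memory that a signature needs in both settings. Any sketch whose signatures give the weighted Jaccard distance with root mean square error $\varepsilon$ and bias $\beta\le\varepsilon$ needs $\Omega(1/(\varepsilon^2\beta))$ bits, and a linear sketch matches this bound. Error $\varepsilon$ therefore costs $\tilde\Theta(\varepsilon^{-3})$ bits, although $\tilde O(\varepsilon^{-2})$ bits suffice for sets, for static vectors, and for unrestricted estimators. The lower bound holds for every streaming embedding into $\ell_1$ and uses only highly similar pairs. We also show that the $t\log(1/t)$ shape of the collision curve of Cauchy hashing is forced, up to a $\log\log$ factor, on any hash with polylogarithmic memory whose collision probability is a function of distance.

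**Keywords:** Streaming algorithms; Weighted MinHash; Locality-sensitive hashing; Lower bounds

## 1 Introduction

Many data streams describe counts, such as packets per address, visits per location, or purchases per product. The weight of an item is not announced when the item first appears. It accumulates over many updates, and there is rarely enough memory to keep every count for every user.

Two such weight vectors are commonly compared by their weighted Jaccard similarity
$$J(x,y)=\frac{\sum_i\min(x_i,y_i)}{\sum_i\max(x_i,y_i)}.$$
Weighted MinHash [7, 8] maps a vector to a *signature* whose registers collide with probability $J$. A signature offers more than an estimate of $J$. Its registers can serve as keys in a hash table or as features of a linear classifier, and they can be compressed by $b$-bit MinHash [3] or Odd Sketch [4].

Wang et al. [1] pointed out that these compressed signatures cannot be updated as a set grows. Their method MaxLogHash, like HyperMinHash [5] and SetSketch [6], handles streaming sets with very short registers. They proposed weighted streaming vectors and deletions as the next problems. Existing methods solve only part of these. Weighted MinHash needs the final weights. HistoSketch [9] substitutes approximate weights, and we know of no worst-case guarantee for it in sublinear memory. Cauchy projections [11, 12] estimate $J$ with $\tilde O(\varepsilon^{-2})$ bits, but they do not give registers that collide with probability $J$. Throughout, tildes hide factors polylogarithmic in the number of items, the total weight and the inverse bias.

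In this paper we show that this gap is inherent, and we measure it.

* **A cubic lower bound (Theorem 1).** With $n$ items and total weight $N$, a signature with root mean square error (RMSE) $\varepsilon$ and bias $\beta$ needs $\Omega(\min\{n,N,1/(\varepsilon^2\beta)\})$ bits on insertion-only streams. Deletions add a logarithmic factor. The registers may be correlated, may share memory, and need not resemble MinHash. In particular, a single unbiased one-bit register needs linear memory.
* **A law for collision curves (Theorem 2).** Suppose a hash uses $s$ bits and separates vectors at total variation distance $t$ with probability $F(t)\pm\beta$, where $F$ increases at a positive rate near zero. Then $F(t)=\Omega\big(t\log(1/t)/\log(s\log(1/t))\big)$ down to $t=\Theta(\beta)$. Cauchy hashing [13] has $F(t)=\Theta(t\log(1/t))$, so it is nearly optimal.
* **A matching sketch (Theorem 3).** A linear sketch of $\tilde O(1/\beta)$ bits returns the true weighted MinHash value with probability at least $1-\beta$, under insertions and deletions.

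For $\beta=\varepsilon$ the results compare with earlier ones as follows.

| Input | Output | Bits |
|---|---|---|
| static weighted vectors | signature | $O(\varepsilon^{-2})$ [3, 7] |
| streaming sets | signature | $O(\varepsilon^{-2}(\log\frac1\varepsilon+\log\log n))$ [5] |
| streaming weighted vectors | any estimator | $\tilde O(\varepsilon^{-2})$ [11, 12] |
| streaming weighted vectors | signature | $\tilde\Theta(\varepsilon^{-3})$, **this paper** |

Section 2 formulates the problem and Section 3 gives background. Section 4 proves the lower bounds and Section 5 presents the sketch. Related work and conclusions close the paper.

## 2 Problem Formulation

A user's stream $\sigma$ is a sequence of unit updates to a vector $x\in\mathbb Z_{\ge0}^n$, whose total weight $\|x\|_1$ never exceeds $N$. An *insertion-only* stream has only increments. A *dynamic* stream may also have decrements. For vectors of equal total weight, let
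$$t(x,y)=\frac{\|x-y\|_1}{2\|x\|_1},\qquad\text{so that}\qquad 1-J=\frac{2t}{1+t}.$$
We apply functions of vectors to streams in the obvious way.

An *$s$-bit sketch* has a state in $\{0,1\}^s$. The next state is an arbitrary function of the current state, the update, its position in the stream, and a random string $R$. The string $R$ is shared by all users, is independent of the streams, and is not counted as memory.

From its final state and $R$, the sketch outputs a *signature* $\phi(\sigma)\in\mathbb R^k$, where $k$ is unrestricted. Signatures are compared by
$$D(\sigma,\sigma')=\|\phi(\sigma)-\phi(\sigma')\|_1 .$$
The fraction of differing registers is a special case, by one-hot encoding.

Let $T$ be a symmetric target function, such as $1-J$. The sketch is *$(T,\beta,\varepsilon)$-accurate* if, for all $\sigma,\sigma'$,
$$|\mathbb E D(\sigma,\sigma')-T(\sigma,\sigma')|\le\beta,\qquad \mathbb E\big(D(\sigma,\sigma')-T(\sigma,\sigma')\big)^2\le\varepsilon^2 .$$
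The second condition implies the first with $\beta=\varepsilon$. Our lower bounds need accuracy only on pairs of equal total weight. For insertion-only streams they need it only at total weight exactly $N$.

## 3 Preliminaries

### 3.1 MinHash and Weighted MinHash

Give each *point* $(i,\ell)\in[n]\times[N]$ an independent rank $r(i,\ell)$, uniform in $(0,1)$. The weighted MinHash value $\mathrm{WMH}(x)$ is the point of least rank among those with $\ell\le x_i$. Then $P(\mathrm{WMH}(x)=\mathrm{WMH}(y))=J(x,y)$. On binary vectors this is MinHash [2]. Hashing the value to $b$ bits gives disagreement probability $(1-2^{-b})(1-J)$ [3].

A second family of methods [9, 10] outputs $\arg\min_i e_i/x_i$ for independent exponential variables $e_i$. Its collision probability is [10]
$$J_P(x,y)=\sum_{i:\,x_iy_i>0}\Big(\sum_j\max\{x_j/x_i,\ y_j/y_i\}\Big)^{-1}.$$

### 3.2 Cauchy Projections

Let $C$ have independent standard Cauchy entries and let $U$ be uniform in $(0,1)$. The hash $\lfloor\langle C,x\rangle/(2N)+U\rfloor$ of Datar et al. [13] separates two vectors of total weight $N$ with probability
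$$\frac2\pi\arctan t+\frac t\pi\ln(1+t^{-2})\ \sim\ \frac2\pi\,t\ln\frac1t\qquad(t\to0).$$
Up to bias $\beta$, it can be maintained with one counter of $O(\log(nN/\beta))$ bits. This curve has infinite slope at zero, whereas the curves of Section 3.1 have finite slope.

### 3.3 Smooth Targets

Call $T$ *smooth with slope $\lambda>0$* if $T(x,x)=0$ and, for every $\eta>0$, there is $w\in(0,1)$ with the following property. Whenever $x,x',y$ have the same total weight and the same first coordinate, and this coordinate carries at least a $1-w$ fraction of the weight, the remainder $e=T-\lambda t$ satisfies
$$|e(x,y)-e(x',y)|\le\eta\lambda\,t(x,x').\tag{1}$$

**Lemma 1.** *The following targets are smooth:*

*(a) $F(t)$, if $F$ is continuously differentiable near $0$, $F(0)=0$ and $F'(0)>0$;*

*(b) $1-J_P$.*

Part (a) covers $1-J$, its $b$-bit version, the curve $1-J^r$ of concatenated registers, the curve $(1-e^{-c(1-J)})/2$ behind Odd Sketch, and total variation distance.

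**Proof.** (a) All distances involved are at most $w$, and $|t(x,y)-t(x',y)|\le t(x,x')$. Apply the mean value theorem with $\lambda=F'(0)$.

(b) Scale the total weights to $1$ and write $x_1=y_1=1-w$. If $x_i\le y_i$, put $r_i=x_i/y_i$ and $\Delta_i=\sum_j(r_iy_j-x_j)_+$. Otherwise exchange $x$ and $y$ in these definitions. Indices with $x_i=y_i=0$ are omitted. The $i$-th term of $J_P$ is $\min(x_i,y_i)/(1+\Delta_i)$. The terms $j=1$ and $j=i$ of $\Delta_i$ vanish, so $\Delta_i\le w$. Also $\Delta_i=t$ whenever $x_i=y_i$. Hence
$$1-J_P=t+\frac{(1-w)t}{1+t}+\sum_{i\ne1}\min(x_i,y_i)\frac{\Delta_i}{1+\Delta_i}.$$
The first two terms together have derivative in $[2-3w,2]$ with respect to $t$.

The last sum is continuous and piecewise smooth on the segment from $x$ to $x'$. A coordinate $x_l$ with $l\neq1$ enters it in three ways: through $\min(x_l,y_l)$, through $r_l$, and through the $\Delta_i$ with $i\ne l$. Each contributes at most $w$ to the partial derivative. For the second, use $\min(x_l,y_l)\,|\partial r_l/\partial x_l|\le1$. So the sum changes by at most $3w\|x-x'\|_1=6w\,t(x,x')$. Thus (1) holds with $\lambda=2$ once $9w\le2\eta$. $\square$

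### 3.4 Discussion

**For sets, low bias is cheap.** Store $\lfloor\beta^{-1}\ln(1/\text{least rank})\rfloor$, capped at $\lceil\beta^{-1}\ln(n/\beta)\rceil$. This is the register of [1] with a finer base, as in [6]. A false collision requires a rank below $\beta/n$, or that the two least ranks of the union are within a factor $e^\beta$. So the bias is at most $2\beta$, with $O(\log(1/\beta)+\log\log n)$ bits.

**For accumulating weights, the same idea does not apply.** An increment of item $i$ adds the point $(i,x_i+1)$, and the sketch does not know $x_i$. The next section shows that no other choice of hash function avoids this difficulty.

## 4 Our Lower Bounds

### 4.1 Basic Idea

Alice writes a random bit matrix with about $1/\beta$ rows into the stream and passes the state to Bob. Bob chooses a row and raises its weights step by step. He watches for the step at which each register changes, and compares it with a run that he simulates without Alice's bits. Low bias forces this comparison to reveal information about the chosen row. Low RMSE forces different registers to reveal different bits, about $\varepsilon^{-2}$ in all. Alice does not know the row, so her state must serve every row.

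We use three observations.

**Observation 1. A signature is a mixture of one-bit hashes.** Fix $R$. For a coordinate $l$ and a threshold $z$, define the *cut* $g(\sigma)=1$ if $\phi_l(\sigma)>z$, and $g(\sigma)=-1$ otherwise. Let $z$ range, with Lebesgue measure, between the least and greatest value of $\phi_l$ on the finitely many streams under consideration. Summing over $l$ gives a measure $\nu_R$ on cuts with
$$\nu_R\big(g(\sigma)\ne g(\sigma')\big)=D(\sigma,\sigma').$$
Let $\nu=\mathbb E_R\,\nu_R$, a finite measure on pairs $(R,g)$, and let $\rho=\mathbb E D$.

**Observation 2. A nearly tight triangle inequality constrains the cuts.** For any three streams,
$$\nu\big(g(\sigma)\ne g(\sigma')\ne g(\sigma'')\big)=\tfrac12\big(\rho(\sigma,\sigma')+\rho(\sigma',\sigma'')-\rho(\sigma,\sigma'')\big).$$

**Observation 3. A short state predicts few bits.** Let $\chi$ be a uniform sign vector independent of $Y$. For any $M$,
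$$\mathbb E\,\big\|\mathbb E[\chi\mid M,Y]\big\|_2^2\le 2\ln2\cdot I(\chi;M\mid Y).$$
This holds because a sign with mean $\mu$ has entropy at most $1-\mu^2/(2\ln2)$ bits, and entropy is subadditive.

### 4.2 The Hard Streams

The construction has positive integer parameters $L,m,W,q$. Item $1$ is padding. The other items form pairs $(h,i,+)$, $(h,i,-)$ with $h\in[L]$ and $i\in[m]$.

Alice holds a uniform matrix $X\in\{0,1\}^{L\times m}$. For each $(h,i)$ she inserts $q$ copies of $(h,i,+)$ if $X_{hi}=1$, and $q$ copies of $(h,i,-)$ otherwise. Let $M$ be the resulting state.

Fix a row $h$. Let $\mathcal V_h$ be the set of vectors of total weight $N$ in which each pair in row $h$ has combined weight $qW$, every other pair has combined weight $q$, and the remaining weight is on item $1$. Describe such a vector by the matrix $Y$ of the weights of its plus items, divided by $q$. With $a=qm/N$,
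$$t(Y,Y')=\frac am\,\|Y-Y'\|_1 .$$
We use two kinds of streams with vectors in $\mathcal V_h$.

* For $y\in\{0,\dots,W\}^m$, the *reference stream* $[y]$ is a fixed stream whose matrix has row $h$ equal to $y$ and all other rows zero.
* For $0\le\tau<W$, *Bob's stream* $\sigma_\tau$ is Alice's stream followed by $q\tau$ copies of each $(h,i,+)$, then $q(W-1-\tau)$ copies of each $(h,i,-)$, then padding. Its row $h$ is $\tau\mathbf 1+X_h$, and its other rows are those of $X$.

The signatures of reference streams are determined by $R$. Those of Bob's streams are determined by $(M,R)$.

### 4.3 Recovering One Row

In this subsection $T$ is smooth with slope $\lambda$, and the sketch is $(T,\beta,\varepsilon)$-accurate. Set $\eta=10^{-3}$, take $w$ from (1), and let $c=\min\{w/3,\ 1/(4\lambda)\}$. We take $L=W$ and assume
$$2mW+1\le n,\qquad \frac c2\le\frac{qmW}N\le c,\qquad m\le\varepsilon^{-2},\qquad W\beta\le\frac{\eta\lambda c}{2}.\tag{2}$$
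Put $p=\lambda a$ and $\alpha=Wp$. Then $\lambda c/2\le\alpha\le1/4$ and $\beta\le\eta p$.

Inequality (1) applies on $\mathcal V_h$, so
$$|\rho-\lambda t|\le\eta\lambda t+\beta .\tag{3}$$
Say that $\sigma'$ is *between* $\sigma$ and $\sigma''$ if this holds entry by entry for their matrices. In that case the triangle inequality for $t$ is tight. Observation 2 and (1) then give
$$\nu\big(g(\sigma)\ne g(\sigma')\ne g(\sigma'')\big)\le\eta\lambda\,t(\sigma,\sigma')+\tfrac32\beta .\tag{4}$$
The right side does not involve the distance to $\sigma''$. This will let us ignore the rows other than $h$.

For a cut $g$, define the function and events
$$G(\xi)=g([W\xi])\quad(\xi\in\{0,1\}^m),$$
$$\mathcal E_\tau=\{g([\tau\mathbf 1])\ne g([(\tau+1)\mathbf 1])\},\qquad\mathcal A=\{G(\mathbf 0)\ne G(\mathbf 1)\}.$$
Note that $\mathcal A\subseteq\bigcup_{\tau<W}\mathcal E_\tau$.

**Lemma 2.** *If the vector of $\sigma$ is in $\mathcal V_h$ and its row $h$ is $\tau\mathbf 1+\xi$, then*
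$$\nu\big(\mathcal E_\tau\cap\{g(\sigma)\ne G(\xi)\}\big)\le8\eta p .$$

**Proof.** Let $\pi=[\tau\mathbf 1+\xi]$, and let $\sigma''$ be either $\sigma$ or $[W\xi]$. Entry $i$ of row $h$ of $\sigma''$ is at least $\tau+1$ if $\xi_i=1$, and at most $\tau$ if $\xi_i=0$. So $\pi$ is between $[\tau\mathbf 1]$ and $\sigma''$, and also between $[(\tau+1)\mathbf 1]$ and $\sigma''$.

On $\mathcal E_\tau$, the value $g(\pi)$ differs from $g([\tau\mathbf 1])$ or from $g([(\tau+1)\mathbf 1])$. The distances from $\pi$ to these two streams sum to $a$. Two applications of (4) give
$$\nu\big(\mathcal E_\tau\cap\{g(\pi)\ne g(\sigma'')\}\big)\le\eta p+3\beta\le4\eta p .$$
Add the bounds for the two choices of $\sigma''$. $\square$

So Bob can evaluate $G$ at Alice's row for most cuts in $\mathcal A$. The next two lemmas show that these evaluations carry much information. Write $\chi=2\xi-\mathbf 1$. Let $u=\mathbb E_\xi[G(\xi)\chi]\in\mathbb R^m$, with $\xi$ uniform, be the vector of degree-one Fourier coefficients of $G$.

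**Lemma 3.** *We have*
$$\nu(\mathcal A)\le(1+2\eta)\alpha,\qquad\int\|u\|_2^2\,d\nu\le(1+4\eta)\alpha,\qquad\int_{\mathcal A}\|u\|_2^2\,d\nu\ge(1-38\eta)\alpha .$$

**Proof.** By (3), $\rho([W\xi],[W\xi'])$ is within $2\eta\alpha$ of $\alpha\|\xi-\xi'\|_1/m$. This gives the first bound.

Let $f_\ell=\int\sum_{|S|=\ell}\hat G(S)^2\,d\nu$. Take $\xi$ uniform, and obtain $\xi'$ by flipping each bit independently with probability $(1-r)/2$. Then
$$\sum_{\ell\ge1}f_\ell\,(1-r^\ell)=2\,\mathbb E\,\rho([W\xi],[W\xi']),$$
which is within $4\eta\alpha$ of $\alpha(1-r)$.

The case $r=0$ shows that $\sum_{\ell\ge1}f_\ell$ is within $4\eta\alpha$ of $\alpha$. This gives the second bound. Subtracting half of this case from the case $r=1/2$ gives
$$\sum_{\ell\ge2}f_\ell\,\big(\tfrac12-2^{-\ell}\big)\le6\eta\alpha .$$
Hence $\sum_{\ell\ge2}f_\ell\le24\eta\alpha$ and $f_1\ge(1-28\eta)\alpha$.

Finally, $\|u\|_2^2\le\mathbb E_\xi(G(\xi)-G(\mathbf 0))^2$, and $G(\mathbf 0)=G(\mathbf 1)$ outside $\mathcal A$. So by (4),
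$$\int_{\mathcal A^c}\|u\|_2^2\,d\nu\le4\,\mathbb E_\xi\,\nu\big(G(\mathbf 0)\ne G(\xi)\ne G(\mathbf 1)\big)\le10\eta\alpha .$$
Subtracting this from $f_1$ gives the third bound. $\square$

**Lemma 4.** *The matrix $\Gamma=\int uu^{\mathsf T}d\nu_R$ satisfies $\mathbb E\|\Gamma\|_F^2\le9/m$.*

**Proof.** Regard $D$ and $T$ at the pair $([W\xi],[W\xi'])$ as functions of independent uniform $\xi,\xi'$. Let $\bar T$ be the mean of $T$.

For fixed $R$, the function $\int G(\xi)G(\xi')\,d\nu_R$ equals a constant minus $2D$. Its Fourier coefficient at $\chi_i\chi'_j$ is $\Gamma_{ij}$. By Parseval's identity, $\|\Gamma\|_F^2\le4\,\mathbb E_{\xi,\xi'}(D-\bar T)^2$. Therefore
$$\mathbb E\|\Gamma\|_F^2\le8\varepsilon^2+8\operatorname{Var}T .$$
By (1), changing one of the $2m$ bits changes $T$ by at most $(1+\eta)\alpha/m$. The Efron–Stein inequality gives $\operatorname{Var}T\le(1+\eta)^2\alpha^2/(2m)\le1/(8m)$. Since $\varepsilon^2\le1/m$, the claim follows. $\square$

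**Lemma 5.** *Let $\xi\in\{0,1\}^m$ be a uniformly distributed part of an input that is independent of $R$. Let $\sigma_0,\dots,\sigma_{W-1}$ be streams determined by that input. Suppose that, for every input and every $\tau$,*
$$\nu\big(\mathcal E_\tau\cap\{g(\sigma_\tau)\ne G(\xi)\}\big)\le12\eta p .$$
*If a random variable $\mathcal K$ determines $R$ and all the signatures $\phi(\sigma_\tau)$, then*
$$\mathbb E\,\big\|\mathbb E[\chi\mid\mathcal K]\big\|_2^2\ge\alpha^2m/1004 .$$

**Proof.** For a cut in $\mathcal A$, let $B=g(\sigma_\tau)$, where $\tau$ is the first index for which $\mathcal E_\tau$ holds. For other cuts let $B=0$. Summing the hypothesis over $\tau$ gives $\nu(\mathcal A\cap\{B\ne G(\xi)\})\le12\eta\alpha$.

Neither $\mathcal A$ nor $u$ depends on the input. Averaging over the input, and using Cauchy–Schwarz and Lemma 3,
$$\mathbb E\int B\,\langle u,\chi\rangle\,d\nu\ \ge\ \int_{\mathcal A}\|u\|_2^2\,d\nu-2\sqrt{12\eta\alpha\cdot(1+4\eta)\alpha}\ \ge\ 0.74\,\alpha .$$

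Let $\theta=250/(\alpha m)$. Let $\Pi$ be the projection onto the span of the eigenvectors of $\Gamma$ with eigenvalue at most $\theta$. It depends only on $R$. The other eigenvalues sum to at most $\|\Gamma\|_F^2/\theta$, so Lemma 4 gives
$$\int\|(I-\Pi)u\|_2^2\,d\nu\le\frac{9\alpha}{250}.$$
By Cauchy–Schwarz, replacing $u$ with $\Pi u$ in the preceding lower bound loses at most $\sqrt{\nu(\mathcal A)\cdot9\alpha/250}\le0.2\,\alpha$. Hence the vector
$$v=\int B\,\Pi u\,d\nu_R,$$
which is determined by $\mathcal K$, satisfies $\mathbb E\langle v,\chi\rangle\ge\alpha/2$.

For every unit vector $z$,
$$\langle v,z\rangle^2\le\nu_R(\mathcal A)\cdot z^{\mathsf T}\Pi\Gamma\Pi z\le\nu_R(\mathcal A)\,\theta .$$
So $\mathbb E\|v\|_2^2\le\theta\,\nu(\mathcal A)\le251/m$. Finally,
$$\frac\alpha2\le\mathbb E\big\langle v,\mathbb E[\chi\mid\mathcal K]\big\rangle\le\Big(\frac{251}m\cdot\mathbb E\,\big\|\mathbb E[\chi\mid\mathcal K]\big\|_2^2\Big)^{1/2}.\qquad\square$$

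### 4.4 The Memory Bound

**Theorem 1.** *For every smooth target $T$ there is $\gamma>0$ with the following property. Let $0<\varepsilon\le1$, $0\le\beta\le\gamma$ and $n,N\ge1/\gamma$. Put*
$$Z=\min\Big\{n,\ N,\ \frac1{\varepsilon^2\beta}\Big\}.$$
*Every $(T,\beta,\varepsilon)$-accurate sketch uses*

*(a) at least $\gamma Z$ bits on insertion-only streams;*

*(b) at least $\gamma Z\log(2N/Z)$ bits on dynamic streams.*

**Proof.** Let $Z_0=\min\{(n-1)/2,\ cN\}$ and
$$W=\Big\lfloor\min\Big\{Z_0,\frac{\eta\lambda c}{2\beta}\Big\}\Big\rfloor,\qquad m=\big\lfloor\min\{\varepsilon^{-2},Z_0/W\}\big\rfloor .$$
For small $\gamma$ both are positive, and $mW=\Theta(Z)$ with constants depending only on $T$.

(a) Take $q=\lfloor cN/(mW)\rfloor$, so that (2) holds. For each row $h$, Lemma 2 lets us apply Lemma 5 with $\xi=X_h$ and $\mathcal K=(M,R)$. The state $M$ does not depend on $h$. Summing over the $W$ rows and using Observation 3,
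$$\frac{\alpha^2mW}{1004}\le2\ln2\cdot I(X;M\mid R)\le2\ln2\cdot s .$$

(b) Let $Q=1001$, $N_0=\lceil mW/c\rceil\le N$ and $K=1+\lfloor\log_Q(N/N_0)\rfloor$. Alice holds independent uniform matrices $X^{(0)},\dots,X^{(K-1)}$. She inserts all of them on the same items, using $q=Q^\kappa$ for $X^{(\kappa)}$. Let $M$ be her state.

Fix $\kappa$ and $h$. Bob is given the matrices $X^{(>\kappa)}$ and deletes their contribution. He then continues as in Section 4.2, with $q=Q^\kappa$ and final total weight $qN_0\le N$. Conditions (2) hold with $qN_0$ in place of $N$.

The lower matrices leave the same extra weight $\sum_{\kappa'<\kappa}Q^{\kappa'}\le\eta q$ on every pair. Add this amount to the prescribed pair weights in the definition of $\mathcal V_h$, taking it from the padding. The padding still carries at least a $1-3c$ fraction of the weight, so Section 4.3 applies unchanged.

Row $h$ of Bob's stream now exceeds $\tau\mathbf 1+X^{(\kappa)}_h$ by at most $\eta$ in each entry. So his stream is within distance $\eta a$ of a stream to which Lemma 2 applies. By (3), the cuts that separate these two streams have measure at most $3\eta p$. The hypothesis of Lemma 5 therefore holds with $\xi=X_h^{(\kappa)}$ and $\mathcal K=(M,R,X^{(>\kappa)})$.

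Summing over $h$ and $\kappa$, Observation 3 and the chain rule give
$$\frac{K\alpha^2mW}{1004}\le2\ln2\sum_\kappa I\big(X^{(\kappa)};M\mid R,X^{(>\kappa)}\big)\le2\ln2\cdot s .$$
Since $K=\Omega(\log(2N/Z))$, the proof is complete. $\square$

For large enough $n$ and $N$, Theorem 1 has three immediate consequences.

* Taking $\beta=\varepsilon$, RMSE $\varepsilon$ alone requires $\Omega(\varepsilon^{-3})$ bits.
* Taking $\varepsilon=1$, a single register with bias $\beta$ requires $\Omega(1/\beta)$ bits. The dependence on $\beta$ is exponentially worse than for sets.
* Taking $\beta=0$ and $N\ge2n$, a single unbiased register requires $\Omega(n)$ bits. With deletions it requires $\Omega(n\log(N/n))$ bits, which is the cost of storing the whole vector.

### 4.5 Other Collision Curves

Cauchy hashing escapes Theorem 1 because its curve is steep at zero. We now show that every hash with small memory and a distance-dependent collision probability must be almost as steep.

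**Theorem 2.** *Let an insertion-only sketch with $s\ge1$ bits output a hash value $g$. Suppose that, for all streams of length $N$,*
$$\big|P(g(\sigma)\ne g(\sigma'))-F(t(\sigma,\sigma'))\big|\le\beta .$$
*Suppose also that $F:[0,1]\to[0,1]$ satisfies $F(r')-F(r)\ge\lambda(r'-r)$ for $0\le r\le r'\le t_0$, where $\lambda>0$ and $t_0\le1/2$. Let $t$ be a multiple of $1/N$ with $\max\{16\beta/\lambda,\ 2/n\}\le t\le t_0$, and put $\Lambda=F(t)/(\lambda t)$. Then*
$$\Big(\frac{258\,s\Lambda}{\lambda t_0}\Big)^{2\Lambda}\ge\frac{t_0}t .$$

**Proof.** Composing $g$ with a shared random sign function halves $F$, $\lambda$ and $\beta$, and leaves $\Lambda$ unchanged. So it suffices to treat $g\in\{\pm1\}$ and prove the bound with $129$ in place of $258$.

Let $\psi(a)=F(a)/a$, so $\psi\ge\lambda$ on $(0,t_0]$. Let $W=\lceil128s\Lambda/(\lambda t_0)\rceil$. Since $\lambda t_0\le1$, we have $W\le129s\Lambda/(\lambda t_0)$. We claim that
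$$\psi(Wa)\le\psi(a)-\lambda/2\tag{5}$$
whenever $a\ge t$ is a multiple of $1/N$ with $Wa\le t_0$ and $\psi(a)\le\Lambda\lambda$.

Use the streams of Section 4.2 with $m=1$, $q=aN$ and $L=\lfloor t_0/a\rfloor$. They exist because $2L+1\le n$ and $q(W+L-1)\le N$. By Observation 3 there is a row $h$ for which $\chi=2X_h-1$ and $\mu=\mathbb E[\chi\mid M,R]$ satisfy
$$\mathbb E\mu^2\le2s/L\le4sa/t_0 .$$

Let $d_\tau=\big(g([\tau+1])-g([\tau])\big)/2$. Given $X$, put $r=a\sum_{h'\ne h}X_{h'}\le t_0-a$. If $\chi=1$, the distances from $\sigma_\tau$ to $[\tau]$ and $[\tau+1]$ are $r+a$ and $r$. If $\chi=-1$, they are exchanged. In both cases
$$\mathbb E[\chi\,d_\tau\,g(\sigma_\tau)\mid X]\ge F(r+a)-F(r)-2\beta\ge\lambda a-2\beta .$$
The product $d_\tau g(\sigma_\tau)$ is determined by $(M,R)$. So the number of sign changes $V=\sum_{\tau<W}|d_\tau|$ satisfies
$$\mathbb E[V|\mu|]\ge W(\lambda a-2\beta).$$

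Let $O$ be the indicator of $g([0])\ne g([W])$. Then $O\le V$, and $\mathbb E V\le W(F(a)+\beta)\le2WF(a)$. Since $|\mu|\le1$,
$$\mathbb E[V|\mu|]\le\mathbb E[V-O]+\sqrt{\mathbb E O\cdot\mathbb E\mu^2}\le WF(a)-F(Wa)+2W\beta+\sqrt{8WF(a)\,sa/t_0}.$$
Compare the two bounds and divide by $Wa$:
$$\psi(a)-\psi(Wa)\ge\lambda-\frac{4\beta}a-\sqrt{\frac{8s\,\psi(a)}{t_0W}}\ge\lambda-\frac\lambda4-\frac\lambda4 .$$
This proves (5).

Let $K$ be the largest integer with $W^Kt\le t_0$. Applying (5) at $a=t,Wt,\dots,W^{K-1}t$ gives $\lambda\le\Lambda\lambda-K\lambda/2$. Hence $K+1\le2\Lambda$, and $W^{2\Lambda}\ge W^{K+1}>t_0/t$. $\square$

For fixed $\lambda$ and $t_0$ and small $t$, Theorem 2 gives
$$F(t)=\Omega\Big(\frac{t\log(1/t)}{\log(s\log(1/t))}\Big).$$
When $s$ is polylogarithmic in $1/t$, this is within a factor $\log\log(1/t)$ of the Cauchy curve.

## 5 Our Method

We now match Theorem 1 up to logarithmic factors. The sketch estimates the weights and runs ordinary weighted MinHash on the estimates. Each weight is scaled by a factor computed from its own ranks, so that the items able to supply the minimum are measured most precisely.

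### 5.1 Data Structure

We describe one register, for $0<\beta\le1$. Let
$$H=\sum_{\ell\le N}\frac1\ell,\qquad\delta=\frac\beta{64},\qquad\zeta=\ln\frac8\beta,\qquad A=\frac{4H\zeta}\delta .$$
Using the ranks of Section 3.1, define
$$\omega_i=\Big\lceil\max_{\ell\le N}\frac1{\ell\,r(i,\ell)}\Big\rceil .$$
The register is a CountSketch [14] of the vector $z_i=\omega_ix_i$. It has $d$ rows, where $d$ is the least odd integer that is at least $4\ln(16n/\beta)$. Each row has $\lceil16A\rceil$ counters, and assigns every item an independent random counter and sign. Counters are stored modulo an integer slightly above $64nNH/\beta$ and are read as signed residues.

### 5.2 Update Procedure

To add $\Delta$ to $x_i$, add $\Delta\omega_i$ times the sign of $i$ to its counter in each row. The sketch is linear. It therefore accepts deletions and updates of any integer size, and the sketches of two substreams can be added.

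### 5.3 Signature Extraction

Let $\hat z_i$ be the median, over the rows, of the counter of $i$ times the sign of $i$. Put $\hat x_i=\hat z_i/\omega_i$. Output the point of least rank among those with $\ell<\hat x_i+\frac12$, or a default symbol if there is none.

### 5.4 Error Analysis

**Theorem 3.** *A register uses $O(\beta^{-1}\log^4(2nN/\beta))$ bits. For every dynamic stream with vector $x\ne0$, it outputs $\mathrm{WMH}(x)$ with probability at least $1-\beta/2$. Consequently, for $0<\beta\le\varepsilon\le1$, there is a $(1-J,\beta,\varepsilon)$-accurate sketch for nonzero vectors that uses*
$$O\Big(\frac{\log^4(2nN/\beta)}{\varepsilon^2\beta}\Big)\text{ bits.}$$

**Proof.** The size bound follows from the parameters. Let $S=\|x\|_1$ and $u=\delta S/\zeta$.

*The scaled weights are recovered within $u$.* The maximum in the definition of $\omega_i$ is at least $1$, so rounding at most doubles it. A union bound over $\ell$ gives $P(\omega_i>v)\le2H/v$. In particular, except with probability $\beta/16$, all $\omega_i$ are at most $32nH/\beta$, and every counter is read correctly.

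The same tail bound gives
$$\mathbb E\min(z_i/u,1)^2=\int_0^12v\,P(z_i>uv)\,dv\le4Hx_i/u .$$
So $Y=\sum_i\min(z_i/u,1)^2$ is a sum of independent variables in $[0,1]$ with $\mathbb E Y\le A$. By Chernoff's bound, $Y\le2A$ except with probability $e^{-A/3}\le\beta/8$.

Fix ranks with $Y\le2A$, an item $i$ and a row. Use a union bound for collisions with items having $z_j>u$, and Chebyshev's inequality for the other items. The estimate from this row errs by more than $u$ with probability at most $Y/(16A)\le1/8$. By Hoeffding's inequality, the median does so with probability at most $e^{-d/4}\le\beta/(16n)$.

In total, except with probability $\beta/4$, we have $|\hat z_i-z_i|\le u$ for all $i$. In that case every point $(i,\ell)$ of rank at most $\zeta/S$ satisfies
$$|\hat x_i-x_i|\le u/\omega_i\le u\,\ell\,r(i,\ell)\le\delta\ell .\tag{6}$$

*Few points can be misjudged.* Call $(i,\ell)$ *present* if $\ell\le x_i$, and *borderline* if $|\ell-x_i-\frac12|\le\delta\ell$. Neither notion depends on the ranks. By (6), a point of rank at most $\zeta/S$ that is not borderline passes the test $\ell<\hat x_i+\frac12$ exactly when it is present.

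An item with $x_i=0$ has no borderline points. For $x_i\ge1$, a borderline point has $\ell\le2x_i$, so the half-integer $\ell-x_i-\frac12$ has absolute value at most $2\delta x_i$. There are at most $8\delta x_i$ such half-integers. Hence there are at most $8\delta S$ borderline points in all.

Consider the point of least rank among those that are present or borderline. There are $S$ present points. So this point is borderline with probability at most $8\delta=\beta/8$, and its rank exceeds $\zeta/S$ with probability at most $e^{-\zeta}=\beta/8$.

Suppose neither happens and (6) holds. Then this point equals $\mathrm{WMH}(x)$ and passes the test, while every point of lower rank fails it. The total failure probability is at most $\beta/2$.

*The signature.* Use $k=\lceil\varepsilon^{-2}\rceil$ independent registers with parameter $\beta/2$. The fraction of differing registers estimates $1-J$ with bias at most $\beta/2$. Its mean square error is at most $1/(4k)+\beta^2/4\le\varepsilon^2$. $\square$

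Together, Theorems 1 and 3 show that the memory needed for a weighted Jaccard signature is $\tilde\Theta(1/(\varepsilon^2\beta))$, with or without deletions, whenever $\beta\le\varepsilon$ is small and $n,N\ge1/(\varepsilon^2\beta)$.

## 6 Related Work

**Signatures for sets and static vectors.** MinHash [2] was compressed in [3, 4] and adapted to short updatable registers in [1, 5, 6]. Consistent weighted sampling [7, 8, 15] extends it to weights that are known in full. The survey [16] lists streaming data as an open direction. To our knowledge, Theorem 3 is the first worst-case guarantee for weighted MinHash on accumulating weights in sublinear memory.

**Estimation and sampling in streams.** The lower bounds previously available for our problem come from estimation. They are $\Omega(\varepsilon^{-2})$ [17], with a logarithmic factor more under deletions [12]. Since estimation is possible with $\tilde O(\varepsilon^{-2})$ bits [11, 12], no argument that applies to all estimators can give Theorem 1. The stacking of scales in Theorem 1(b) is the standard augmented indexing device, used for example in [12]. Our sketch follows the precision sampling approach of applying CountSketch to randomly scaled weights [18, 19]. What we add is the choice of scale factors from the MinHash ranks and the analysis of borderline points.

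**Embeddings into $\ell_1$.** Brinkman and Charikar [20] bounded from below the dimension needed to embed finite subsets of $\ell_1$. Regev [21] gave an entropy proof, and the idea of turning nearly tight triangle inequalities into information is present there. Li, Woodruff and Yasuda [22] study linear maps into $\ell_1$ and prove a distortion bound of the form $\log d/\log r$, which resembles Theorem 2. These results concern dimension or linear maps. Ours concern the working memory of arbitrary maps with unrestricted output dimension. Noise stability, which we use in Lemma 3, was applied to locality-sensitive hashing by O'Donnell, Wu and Zhou [23].

## 7 Conclusions and Future Work

The short registers available for streaming sets cannot be extended to signatures of accumulating weights. Such a signature costs $\tilde\Theta(1/(\varepsilon^2\beta))$ bits, and the obstruction already appears among highly similar vectors. A system that cannot afford this memory must either use a different kind of estimator or accept a curve that is steep at zero, as Cauchy hashing does.

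Three questions remain. Our bounds differ by a polylogarithmic factor. Our sketch assumes ideal hash functions and scans all items to extract a signature, so a fast version with a short seed would be useful. Finally, we do not know whether the tradeoff in Theorem 2 is attained for memory between $\log(1/\beta)$ and $1/\beta$.
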